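# The number of identifiable classes of nonparametric regression functions in short panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a panel with individual and time fixed effects in which each individual follows one of $K_0$ unknown regression curves, and we ask how large $K_0$ may be if only $T$ periods are observed. The regressor is scalar and strictly exogenous, and the errors are martingale differences. Apart from regularity conditions, their distributions are unrestricted. For $T\ge4$, we show that generic curves and generic regressor densities guarantee identification, among the models with at most $K_0$ classes, if and only if $K_0<\binom{T}{\lfloor T/2\rfloor}$. Four periods thus support five classes, and ten periods support 251. With one additional period, the densities need not be generic. Under further smoothness and moment conditions, we estimate $K_0$ and the curves consistently with $T$ fixed.

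**Key words:** Fixed effects; harmonic polynomials; identification; latent classes; nonparametric regression; short panels.
**AMS 2020 subject classifications:** 62G08; 62H30; 62P20.

## 1 Introduction

Procedures that sort the regression curves of a panel into classes usually require long time series. Vogt and Linton (2015), for instance, smooth the data of each individual, cluster the estimates and average within clusters. Their theory lets $T\to\infty$, which is in general needed to learn the class of a given individual. The number of classes and the class curves, however, describe the population. A large cross-section might determine them even if $T$ is small. In this paper, we find out how many classes a panel of given length can support.

We use the model equation of Vogt and Linton,
$$Y_{it}=g_{\kappa_i}(X_{it})+\alpha_i+\gamma_t+\varepsilon_{it},\qquad 1\le i\le n,\quad 1\le t\le T. \tag{1.1}$$
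Here $\kappa_i\in\{1,\dots,K_0\}$ is the unobserved class of individual $i$, and $g_1,\dots,g_{K_0}$ are unknown functions on $[0,1]$. The length $T$ is fixed, the time effects $\gamma_t$ are constants, and individuals are drawn independently from one population. We normalize $g_k(0)=0$ and $\gamma_1=0$.

The class $\kappa_i$ and the effect $\alpha_i$ may both depend on the regressors. Members of the same class may have different regressor distributions and different heteroskedastic error laws. Unlike Vogt and Linton, we require strictly exogenous regressors and martingale difference errors.

The answer is governed by the central binomial coefficient
$$D_T=\binom{T}{\lfloor T/2\rfloor}.$$
Let $T\ge4$ and $K_0<D_T$. Under two explicit conditions, which hold for generic curves and generic regressor densities, no model with fewer classes produces the same data distribution, and neither does a model with $K_0$ classes and other curves. If $K_0\ge D_T$, there is an open set of curves on which this fails for suitable laws of the effects and errors. The largest generically identified number of classes is therefore as follows.

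| $T$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| $D_T-1$ | 5 | 9 | 19 | 34 | 69 | 125 | 251 |

By Stirling's formula, the panel length needed for generic identification is $\log_2K_0+\frac12\log_2\log_2K_0+O(1)$. Nonlinearity is essential for this, since straight lines require $T>K_0$.

Existing results do not appear to cover this question. With fixed $T$, clustering estimators generally converge to pseudo-true values; see Bonhomme and Manresa (2015) and Nishi and Okui (2026). Kitamura and Laage (2018) and Aragam and Yang (2023) identify mixtures of nonparametric regressions by exploiting independence between errors and regressors. In Kasahara and Shimotsu (2009) and Vandermeulen and Scott (2019), a class determines the whole distribution of an individual's outcomes. In (1.1) it only determines a conditional mean up to a constant, so the data form an infinite mixture.

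The closest work concerns mixtures of product distributions, which are studied through their multilinear moments; see Gordon et al. (2023). Allman et al. (2009) show that $2\lceil\log_2K_0\rceil+1$ binary variables generically identify $K_0$ classes. Bocci et al. (2014) come close to the bound $K_0\le2^T/(T+1)$ imposed by counting parameters. These results allow for no individual effects. Our threshold exceeds their parameter bound by a factor of order $\sqrt T$ although such effects are present. The gain arises because the same univariate curves must account for the moments at every value of the regressors.

Section 2 derives the moment conditions, and Section 3 states the identification results. Section 4 deals with estimation and Section 5 with extensions. The proofs are collected in the appendices.

## 2 Moment Conditions

Write $X_i=(X_{i1},\dots,X_{iT})$, and define $Y_i$ and $\gamma$ likewise. For a function $h$ on $[0,1]$ and $x\in[0,1]^T$, put $h(x)=(h(x_1),\dots,h(x_T))$. The vector of ones is denoted by $\mathbf 1$.

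### 2.1 Removing the errors and the individual effects

A polynomial $q$ on $\mathbb R^T$ is *multilinear* if it has degree at most one in each variable. Under condition (C2) below, products of errors from distinct periods have conditional mean zero. Hence every multilinear $q$ satisfies
$$\mathbb E[q(Y_i)\mid\kappa_i,\alpha_i,X_i]=q\big(g_{\kappa_i}(X_i)+\alpha_i\mathbf 1+\gamma\big). \tag{2.1}$$
The individual effect drops out if $q(y+a\mathbf 1)=q(y)$ for all $a$. This is a form of functional differencing (Bonhomme, 2012). Arellano and Bonhomme (2012) use restrictions on serial dependence in a similar way.

Let $\mathcal H_T$ be the space of multilinear polynomials with this invariance, which are called harmonic. It has dimension $D_T$ and a basis consisting of products $\prod_j(y_{s_j}-y_{t_j})$ over disjoint pairs of periods (Filmus, 2016, Section 2). We collect such a basis in a vector $v(y)\in\mathbb R^{D_T}$ with first entry 1. For $T=4$, we may take
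$$v(y)=\big(1,\ y_1-y_2,\ y_2-y_3,\ y_3-y_4,\ (y_1-y_2)(y_3-y_4),\ (y_1-y_3)(y_2-y_4)\big).$$
Three properties of $v$ are used repeatedly.

**(V1)** $v(y+a\mathbf 1)=v(y)$.

**(V2)** For $s\ne0$ and $b\in\mathbb R^T$, there is an invertible matrix $L$ with $v(sy+b)=Lv(y)$ for all $y$. Indeed, $q\mapsto q(s\,\cdot+b)$ is a bijection of $\mathcal H_T$.

**(V3)** The vectors $v(y)$ span $\mathbb R^{D_T}$. Thus any linearly independent family can be extended to a basis by vectors of this form.

### 2.2 The observable moments

Define $p_k$ by $\mathbb P(\kappa_i=k,X_i\in B)=\int_Bp_k(x)dx$. We call $p=(p_1,\dots,p_{K_0})$ the *design* and write $\bar p=\sum_kp_k$. Further, let
$$a_k(x)=\mathbb E[\alpha_i\mid\kappa_i=k,X_i=x],\qquad r_k(x)=p_k(x)\{g_k(x_T)+a_k(x)+\gamma_T\}.$$
A prime indicates that the last period is deleted. In particular, $v'$ is the analogue of $v$ for $T-1$ periods. By (2.1),
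$$\mu(x):=\bar p(x)\,\mathbb E[v(Y_i)\mid X_i=x]=\sum_kp_k(x)\,v\big(g_k(x)+\gamma\big), \tag{2.2}$$
$$\nu(x):=\bar p(x)\,\mathbb E[Y_{iT}\,v'(Y_i')\mid X_i=x]=\sum_kr_k(x)\,v'\big(g_k(x')+\gamma'\big). \tag{2.3}$$
The weights $p_k(x)$ are unknown. If $K_0<D_T$, equation (2.2) nevertheless confines $\mu(x)$ to a proper subspace that depends on the curves. We will show that this determines the curves even when the subspace is a hyperplane.

A *parameter* with $K$ classes is any collection $\theta=(\gamma,(g_k,p_k,r_k)_{k\le K})$ in which the functions are continuous, $g_k(0)=0$ and $\gamma_1=0$. The right-hand sides of (2.2) and (2.3) are denoted by $\mu_\theta$ and $\nu_\theta$.

## 3 Identification

### 3.1 Assumptions

By a *model* we mean equation (1.1) together with the following two conditions.

**(C1)** The functions $g_k$, $p_k$ and $a_k$ are continuous, and $p_k>0$ on $[0,1]^T$.

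**(C2)** The variables $\alpha_i$ and $\varepsilon_{it}$ have finite moments of order $T$, and $\mathbb E[\varepsilon_{it}\mid\kappa_i,\alpha_i,X_i,\varepsilon_{i1},\dots,\varepsilon_{i,t-1}]=0$.

A model is *identified* if every model with at most $K_0$ classes and the same distribution of $(X_i,Y_i)$ has exactly $K_0$ classes and, up to relabelling, the same curves. In that case, $K_0$ is the smallest number of classes compatible with the data.

The remaining conditions are imposed on the true model only, never on its competitors. A *box* is a product of nonempty open subintervals of $[0,1]$. A function on $[0,1]^T$ is *separable* if it is a finite sum of products $\phi_1(x_1)\cdots\phi_T(x_T)$ of continuous functions.

**(C3)** No nonzero polynomial $P$ of degree at most $3K_0$ satisfies $P(g_1(w),\dots,g_{K_0}(w))=0$ for all $w\in[0,1]$.

**(C4)** If $c_1,\dots,c_{K_0}$ are separable and $\sum_kc_kp_k=0$ on a box, then all $c_k$ vanish on that box.

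**(C5)** For a dense set of $x'\in[0,1]^{T-1}$, the functions $w\mapsto r_k(x',w)$, $1\le k\le K_0$, are linearly independent.

Condition (C3) holds, for example, for $g_k(w)=e^{\beta_kw}-1$ with rationally independent $\beta_k$. Only one of (C4) and (C5) is needed. Condition (C4) asks that the serial dependence of the regressors differ between classes. It holds for Gaussian densities truncated to the cube whose precision matrices have distinct $(1,2)$ entries (Lemma B.5). Condition (C5) covers the opposite situation. If $X_i$ is independent of $(\kappa_i,\alpha_i)$, then $r_k$ is proportional to $\bar p(x)\{g_k(x_T)+\text{const}\}$, so (C5) follows from (C3).

To make genericity precise, let $\mathcal G$ be the space of $K_0$-tuples of $C^T$ functions vanishing at zero, with the $C^T$ norm. Let $\mathcal D$ be the set of positive $C^2$ designs, with the $C^2$ norm. Alternatively, $\mathcal D$ may be restricted to designs that are symmetric in $x_1,\dots,x_T$, and hence stationary. A property is *generic* if it holds outside a countable union of nowhere dense sets. Lemma B.4 shows the following:

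- (C3) holds on an open and dense subset of $\mathcal G$.
- (C4) is generic in $\mathcal D$.
- (C5) is generic in $\mathcal G$, for every fixed $\gamma$ and every law of $(\kappa_i,\alpha_i,X_i)$ satisfying (C1).

### 3.2 Main results

We begin with sufficient conditions.

**Theorem 3.1.** *Let (C1)–(C3) hold. The model is identified in each of the following cases:*

*(a) $T\ge4$, $K_0<D_T$ and (C4) holds;*

*(b) $T\ge5$, $K_0<D_{T-1}$ and (C5) holds.*

The central step is Lemma B.1. It says that if $v(h(x))$ lies in the span of the vectors $v(g_k(x))$ for all $x$, then $h$ is one of the class curves up to a constant. The trisecant lemma of algebraic geometry (see Chiantini and Ciliberto, 2002) gives a conclusion of this kind at a single generic configuration, but only for $K_0\le D_T-T$. Varying $x$ takes us up to $D_T-1$.

The next theorem shows that one cannot go further.

**Theorem 3.2.** *Let $T\ge2$ and $K_0\ge D_T$. There is a nonempty open set $\mathcal N\subset\mathcal G$ with the following property. For every $g\in\mathcal N$ and every positive continuous design $p$, there is a model with curves $g$ and design $p$ such that each $\tilde g$ in a neighbourhood of $g$ belongs to a model with the same distribution of $(X_i,Y_i)$. If $K_0\ge D_T+T$, then $\mathcal N$ is dense in $\mathcal G$.*

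The set of curves compatible with the data then has nonempty interior. The models in the proof have bounded effects and bounded, conditionally independent errors. If $p$ is symmetric, they are all exchangeable over time, so assuming stationarity does not help. Their outcomes take two values, but adding independent Gaussian noise gives examples with continuous outcomes.

Combining the two theorems yields the threshold.

**Theorem 3.3.** *Let $T\ge4$. The property that all models with curves $g$ and design $p$ are identified is generic in $\mathcal G\times\mathcal D$ if and only if*
$$K_0<\binom{T}{\lfloor T/2\rfloor}.$$

Some condition like (C3) is indispensable, as the linear case shows.

**Proposition 3.4.** *Let $K_0\ge T$ and $g_k(w)=\beta_kw$ with distinct slopes. For every positive continuous design, there is a model with these curves such that every slope vector near $\beta$ belongs to a model with the same distribution of $(X_i,Y_i)$.*

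## 4 Estimating the Number of Classes and the Curves

The proof of Theorem 3.1 uses only the functions $\mu$ and $\nu$, which suggests a minimum distance approach. Put $Z_i=(v(Y_i),\,Y_{iT}v'(Y_i'))$ and, for $z\in[0,1]^T$,
$$\widehat M(z)=\frac1n\sum_{i=1}^nZ_i1(X_i\le z),\qquad M_\theta(z)=\int_{x\le z}\big(\mu_\theta(x),\nu_\theta(x)\big)dx.$$
Fix a constant $C$. Let $\Theta_K$ consist of the parameters with $K$ classes whose components are bounded by $C$ and whose functions have Lipschitz constant at most $C$. With $\|\cdot\|$ the $L_2$ norm on the cube, define
$$\widehat\Psi(K)=\min_{\theta\in\Theta_K}\|\widehat M-M_\theta\|,\qquad\widehat K_0=\min\{K<D_T:\widehat\Psi(K)\le\rho_n\},$$
and set $\widehat K_0=1$ if there is no such $K$. Choosing the smallest $K$ that fits follows Vogt and Linton (2015). Let $\widehat g_k$ be the curves of a measurable minimizer for $K=\widehat K_0$.

**Theorem 4.1.** *Let the conditions of Theorem 3.1(a) or (b) hold. Suppose that the true parameter lies in $\Theta_{K_0}$, that $\mathbb E|Z_i|^2<\infty$, and that $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$. Then, as $n\to\infty$ with $T$ fixed, $\mathbb P(\widehat K_0=K_0)\to1$ and, after relabelling,*
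$$\max_k\sup_{w\in[0,1]}|\widehat g_k(w)-g_k(w)|=o_p(1).$$

## 5 Extensions

### 5.1 Dependent errors and several regressors

Suppose that the errors are centred and $m$-dependent given $(\kappa_i,\alpha_i,X_i)$. Keeping every $(m+1)$-th period restores the martingale property in (C2). Theorem 3.1 then applies if its other conditions hold for the thinned panel.

The proof of Theorem 3.1 also applies unchanged to regressors in $[0,1]^d$. The proof of Theorem 3.2 needs a scalar regressor.

### 5.2 Open points

For $D_T\le K_0<D_T+T$, we prove failure of identification on an open set of curves, but not on a dense one. Theorem 3.1 does not treat $T\le3$. Finally, Theorem 4.1 gives no convergence rate, and its criterion is not convex. We make no claim about the sample sizes needed near the threshold.

## Appendix A

This appendix proves the results of Sections 3 and 4, using the lemmas of Appendix B. In both appendices, $K=K_0$ and $D=D_T$ unless stated otherwise.

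### Proof of Theorem 3.1

The continuous functions $\mu$ and $\nu$ are determined by the data distribution. It thus suffices to prove the following claim.

**(A.1)** If a parameter $\tilde\theta$ with $\tilde K\le K$ classes satisfies $(\mu_{\tilde\theta},\nu_{\tilde\theta})=(\mu,\nu)$, then $\tilde K=K$ and its curves are a permutation of the true ones.

*Step 1: the time effects.* As in Graham and Powell (2012), we use individuals whose regressor does not move. The first entry of (2.2) gives $\sum_j\tilde p_j=\bar p$. At $x=0$, we therefore have $\bar p(0)v(\gamma)=\bar p(0)v(\tilde\gamma)$. Since $\mathcal H_T$ contains $y_t-y_1$, it follows that $\tilde\gamma=\gamma$. By (V2), we may remove $\gamma$ from the arguments of $v$ and $v'$.

*Step 2: the spans.* Let $S(x)$ be the span of the vectors $v(g_k(x))$, and $\tilde S(x)$ that of the vectors $v(\tilde g_j(x))$. In case (a), we show that
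$$S(x)\subseteq\tilde S(x)\quad\text{for a dense set of }x. \tag{A.2}$$

Take any box, and let $d$ be the maximum of $\dim\tilde S(x)$ on it. On some smaller box $B$, a fixed choice of $d$ vectors $v(\tilde g_j(x))$ is a basis of $\tilde S(x)$. Collect them in a matrix $V(x)$.

Suppose that $v(g_\ell(x^0))\notin\tilde S(x^0)$ for some $\ell$ and some $x^0\in B$. Then there is a minor $c(x,z)$ of order $d+1$ of the matrix $(V(x),z)$ with $c(x^0,v(g_\ell(x^0)))\ne0$. This minor is linear in $z$ and vanishes for $z\in\tilde S(x)$. Since $\mu(x)\in\tilde S(x)$,
$$\sum_kc\big(x,v(g_k(x))\big)\,p_k(x)=0\quad\text{on }B.$$
The coefficients are polynomials in the quantities $g_k(x_t)$ and $\tilde g_j(x_t)$, so they are separable. This contradicts (C4), and (A.2) follows.

In case (b), take $x'$ as in (C5). As $w$ varies, the vectors $(r_k(x',w))_{k\le K}$ span $\mathbb R^K$. Hence the vectors $\nu(x',w)$ have the same span as the $v'(g_k(x'))$. They also lie in the span of the $v'(\tilde g_j(x'))$. This is (A.2) for the first $T-1$ periods.

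*Step 3: the curves.* Consider case (a) and fix $j$. Suppose that
$$v(g_1(x)),\dots,v(g_K(x)),\ v(\tilde g_j(x))$$
are linearly independent at some $x$. They are then independent on an open set, which contains a point satisfying (A.2). At that point, $\tilde S(x)$ contains $K+1$ independent vectors, although $\tilde K\le K$. So the vectors are dependent for all $x$. By Lemma B.1 and the normalization at zero, $\tilde g_j$ equals some $g_k$. In case (b), the same argument applies with $T-1$ periods.

It remains to see that each $g_k$ occurs among the $\tilde g_j$. By (V3) and (B.1), there is an $x$ at which the $v(g_k(x))$ are independent. At this point, $\mu(x)$ has a positive coefficient on each of them, so it is not in the span of a proper subfamily. As $\mu(x)\in\tilde S(x)$, all $K$ curves occur. This proves (A.1). □

### Proof of Theorem 3.2

Let $\mathcal P$ be the space of univariate polynomials of degree less than $T$. For $h\in C^T[0,1]$, let
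$$[h]_x(w)=\sum_{j=0}^{T-1}h[x_1,\dots,x_{j+1}]\prod_{l\le j}(w-x_l)$$
be its Hermite interpolant at $x$, written with divided differences. It is symmetric in $x$, agrees with $h$ at each $x_t$, and equals $h$ if $h\in\mathcal P$. By the Hermite–Genocchi formula, it is Lipschitz in $x$, and it is a bounded linear function of $h$, uniformly in $x$.

With $\Omega_x$ from Lemma B.3, let $G_x(g)$ be the $2^T\times K(T+1)$ matrix with columns
$$\Omega_x([g_k]_x+a),\qquad 1\le k\le K,\quad a\in\{0,\dots,T\}.$$
Since $\Omega_x(f+a)$ has degree at most $T$ in $a$, adding constants to the curves does not change the column space. Define $\mathcal N$ as the set of $g\in\mathcal G$ for which $G_x(g)$ has rank $2^T$ at all $x\in[0,1]^T$. It is open because the cube is compact.

*Step 1: $\mathcal N$ is nonempty.* As $K\ge D$, Lemma B.3(iii) provides $f=(f_1,\dots,f_K)\in\mathcal P^K$ such that $G_0(f)$ has full rank. Then $G_x(f)$ has full rank on $[0,\delta]^T$ for some $\delta>0$. By Lemma B.3(ii), the curves $g_k(w)=f_k(\delta w)-f_k(0)$ lie in $\mathcal N$.

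*Step 2: $\mathcal N$ is dense if $K\ge D+T$.* Consider the semialgebraic set
$$\mathcal B=\{(x,f)\in[0,1]^T\times\mathcal P^K:\operatorname{rank}G_x(f)<2^T\}.$$
Fix $x$, and let $\phi_x$ be as in Lemma B.3(iii). If $(x,f)\in\mathcal B$, the vectors $\phi_x(f_k)$ have rank at most $D-1$. So for at least $K-D+1$ indices $k$, the vector $\phi_x(f_k)$ lies in the span of its predecessors, which is a proper subspace. Given the predecessors, this confines $f_k$ to a proper algebraic subset of $\mathcal P$.

The fibre of $\mathcal B$ over $x$ therefore has dimension at most $KT-(K-D+1)$. Hence
$$\dim\mathcal B\le T+KT-(K-D+1)<KT.$$
For $g\in\mathcal G$, the image of $\mathcal B$ under the Lipschitz map $(x,f)\mapsto f-[g]_x$ is thus a null set in $\mathcal P^K$. For every $e$ outside this image, $g+e-e(0)\in\mathcal N$. Such $e$ can be taken arbitrarily small.

*Step 3: the equivalent models.* Let $g\in\mathcal N$ and $\gamma=0$. Let $\alpha_i$ take values in $\{0,\dots,T\}$, and give $(\kappa_i,\alpha_i,X_i)$ the density $\pi_{ka}(x)=p_k(x)/(T+1)$. Fix $b>T+1+\max_k\|g_k\|_\infty$. Given $(\kappa_i,\alpha_i,X_i)=(k,a,x)$, let the $Y_{it}\in\{-b,b\}$ be independent with means $g_k(x_t)+a$. This defines a model, and the density of $(X_i,Y_i)$ is
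$$\sum_{k,a}\pi_{ka}(x)\prod_{t=1}^T\frac12\Big(1+\frac{y_t\{g_k(x_t)+a\}}{b^2}\Big). \tag{A.3}$$
The product is multilinear in $g_k(x)+a\mathbf 1$. By Lemma B.3(i), for almost every $x$, (A.3) depends on $(g,\pi)$ only through the vector $G_x(g)\pi(x)$.

For $\tilde g$ near $g$, write $G=G_x(g)$ and $\tilde G=G_x(\tilde g)$, and set
$$\tilde\pi(x)=\pi(x)+\tilde G^\top(\tilde G\tilde G^\top)^{-1}(G-\tilde G)\pi(x). \tag{A.4}$$
Then $\tilde G\tilde\pi=G\pi$. In particular, the entries of $\tilde\pi(x)$ and $\pi(x)$ have the same sum. The function $\tilde\pi$ is continuous, and it is symmetric if $p$ is. It converges uniformly to $\pi$ as $\tilde g\to g$, so it is positive for $\tilde g$ in a neighbourhood of $g$.

The same construction with $(\tilde g,\tilde\pi)$ thus gives a model whose data have the density (A.3). □

### Proof of Theorem 3.3

If $K_0<D_T$, apply Theorem 3.1(a) and Lemma B.4. Otherwise, the property fails on the nonempty open set $\mathcal N\times\mathcal D$. This set is open in a closed affine subspace of a Banach space. By Baire's theorem, it is not a countable union of nowhere dense sets. □

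### Proof of Proposition 3.4

Let $\Omega^*_x(a,\beta)$ list the monomials $a^i\beta^j$ with $i+j<T$, followed by $\prod_t(a+\beta x_t)$. For fixed $x$, every multilinear polynomial in $a\mathbf 1+\beta x$ is a linear function of this vector. Step 3 of the proof of Theorem 3.2 therefore applies, provided that the vectors $\Omega^*_x(a,\beta_k)$, for $k\le K$ and $a\in\{0,\dots,T\}$, span their space for every $x$.

Suppose that a linear combination $P(a,\beta)$ of the entries vanishes at all these points. It has degree at most $T$, so it vanishes on the lines $\beta=\beta_k$. It is thus a constant multiple of $\prod_{k\le T}(\beta-\beta_k)$. In particular, $P$ has no term $a^T$, so the last entry has coefficient zero. Then $P$ has degree less than $T$, and all its coefficients vanish. □

### Proof of Theorem 4.1

Let $\theta_0$ be the true parameter. Then $\mathbb E\|\widehat M-M_{\theta_0}\|^2\le\mathbb E|Z_i|^2/n$, so $\widehat\Psi(K_0)=O_p(n^{-1/2})$.

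Each $\Theta_K$ is compact in the supremum norm, and $\theta\mapsto M_\theta$ is continuous. By (A.1), $\|M_\theta-M_{\theta_0}\|$ is thus bounded away from zero on $\Theta_K$ for $K<K_0$. This gives $\mathbb P(\widehat K_0=K_0)\to1$.

For any $\eta>0$, the same norm is bounded away from zero on the compact set of $\theta\in\Theta_{K_0}$ whose curves are at distance at least $\eta$ from every permutation of the true ones. A minimizer $\widehat\theta$ over $\Theta_{K_0}$ satisfies $\|M_{\widehat\theta}-M_{\theta_0}\|\le2\|\widehat M-M_{\theta_0}\|$. So it avoids this set with probability tending to one. □

## Appendix B

Write $g(w)=(g_1(w),\dots,g_K(w))$. Applying (C3) to one argument at a time gives the following fact.

**(B.1)** Let a polynomial in $\xi_1,\dots,\xi_m\in\mathbb R^K$ have degree at most $3K$ in each $\xi_t$. If it vanishes whenever all $\xi_t$ lie in $g([0,1])$, then it is zero.

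We also use that linear dependence is preserved under limits. Below, $e_t$ is the $t$-th unit vector and $\partial_t=\partial/\partial y_t$. By multilinearity, $v(y+se_t)=v(y)+s\,\partial_tv(y)$.

**Lemma B.1.** *Let $T\ge4$ and $K<D$, and let (C3) hold. Let $h:[0,1]\to\mathbb R$ be such that $v(g_1(x)),\dots,v(g_K(x)),v(h(x))$ are linearly dependent for all $x\in[0,1]^T$. Then $h-g_k$ is constant for some $k$.*

We reduce this to the following linear statement.

**Lemma B.2.** *Let $T\ge4$, $1\le K<D$ and $\lambda\in\mathbb R^K$. Suppose that $v(y^1),\dots,v(y^K),v(\sum_k\lambda_ky^k)$ are linearly dependent for all $y^1,\dots,y^K\in\mathbb R^T$. Then one entry of $\lambda$ is 1 and the others are 0.*

**Proof of Lemma B.1.** For points $y^1,\dots,y^K,\eta\in\mathbb R^T$, consider the minors of order $K+1$ of
$$\big(v(y^1),\dots,v(y^K),v(\eta)\big).$$
We group their arguments by period as $(\xi_t,\eta_t)$, where $\xi_t=(y^1_t,\dots,y^K_t)$. Each minor has degree at most $K$ in $\xi_t$ and at most one in $\eta_t$. It vanishes on $\Gamma^T$, where $\Gamma=\{(g(w),h(w)):w\in[0,1]\}$.

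*Step 1: $h$ is a rational function of $g$.* By (V3), some minor is a nonzero polynomial. Let $t\ge1$ be the smallest index such that this minor vanishes on $\Gamma^t\times(\mathbb R^{K+1})^{T-t}$. By minimality, we can fix the arguments of the other periods so as to obtain a nonzero polynomial $A(\xi_t)\eta_t-B(\xi_t)$ that vanishes on $\Gamma$.

Both $A$ and $B$ have degree at most $K$. If $A$ were zero, $B$ would contradict (C3). Hence $h=R(g)$ on the set $O=\{w:A(g(w))\ne0\}$, where $R=B/A$.

*Step 2: the form of $R$.* In any minor, substitute $\eta_t=R(\xi_t)$ and multiply by $\prod_tA(\xi_t)^2$. The result is a polynomial of degree at most $3K$ in each $\xi_t$, and it is divisible by $\prod_tA(\xi_t)$. It therefore vanishes whenever all $\xi_t\in g([0,1])$, and it is zero by (B.1). So the $K+1$ vectors are dependent whenever $A(\xi_t)\ne0$ and $\eta_t=R(\xi_t)$ for all $t$.

Fix $\xi$ with $A(\xi)\ne0$. For arbitrary $z^1,\dots,z^K\in\mathbb R^T$ and small $s\ne0$, take $\xi_t=\xi+s(z^1_t,\dots,z^K_t)$. By (V1) and (V2), the vectors $v(z^1),\dots,v(z^K),v(\zeta)$ are dependent, where
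$$\zeta_t=\{R(\xi_t)-R(\xi)\}/s.$$
Letting $s\to0$ shows that $\lambda=\nabla R(\xi)$ satisfies the hypothesis of Lemma B.2. Thus $\nabla R$ only takes coordinate vectors as values, and by continuity it is constant on a ball. After relabelling, the rational function $R$ equals its first argument plus a constant $c$. Hence $h=g_1+c$ on $O$.

*Step 3: points outside $O$.* Suppose that $\delta=h(w)-g_1(w)-c\ne0$ for some $w$. For $x=(x_1,\dots,x_{T-1},w)$ with $x_1,\dots,x_{T-1}\in O$,
$$v(h(x))=v(g_1(x))+\delta\,\partial_Tv(g_1(x)).$$
So the vectors
$$v(y^1),\dots,v(y^K),\ \partial_Tv(y^1) \tag{B.2}$$
are dependent at $y^k=g_k(x)$. Multiply their maximal minors by $\prod_{t<T}A(\xi_t)$. The products have degree at most $2K+1\le3K$ in each $\xi_t$. By (B.1), the vectors (B.2) are dependent whenever $\xi_T=g(w)$. By (V1), applied to each $y^k$ separately, they are always dependent.

However, testing against $1$ and $y_T-y_1$ shows that $v(y^1)$ and $\partial_Tv(y^1)$ are independent. As $K+1\le D$, this contradicts (V3). □

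**Proof of Lemma B.2.** Call a vector $\lambda$ of length less than $D$ *degenerate* if it satisfies the hypothesis.

First, a degenerate vector has $\sigma=\sum_k\lambda_k=1$. To see this, replace each $y^k$ by $y^k+b$ and apply (V2). This shows that
$$v(y^1),\dots,v(y^K),\ v\Big(\sum_k\lambda_ky^k+(\sigma-1)b\Big)$$
are dependent. If $\sigma\ne1$, the last argument is arbitrary, which contradicts (V3).

Second, merging two entries preserves degeneracy. Put $y^1=y^2+se_t$ with $t\in\{1,2\}$. Subtract $v(y^2)$ from $v(y^1)$, divide by $s$ and let $s\to0$. We find that
$$\partial_tv(y^2),\ v(y^2),\dots,v(y^K),\ v(y^*)$$
are dependent, where $y^*=(\lambda_1+\lambda_2)y^2+\sum_{k\ge3}\lambda_ky^k$.

Testing against $1$, $y_1-y_3$ and $y_2-y_3$ shows that $v(y^2)$, $\partial_1v(y^2)$ and $\partial_2v(y^2)$ are independent. By (V3), the $K+1\le D$ vectors
$$\partial_1v(y^2),\ \partial_2v(y^2),\ v(y^2),\dots,v(y^K)$$
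are independent for some $(y^2,\dots,y^K)$. Their entries are polynomials, so they are independent on a dense set. On this set, with $S$ the span of $v(y^2),\dots,v(y^K)$,
$$v(y^*)\in\big(S+\mathbb R\,\partial_1v(y^2)\big)\cap\big(S+\mathbb R\,\partial_2v(y^2)\big)=S.$$
Taking limits shows that $(\lambda_1+\lambda_2,\lambda_3,\dots,\lambda_K)$ is degenerate.

Now suppose that an entry $\tau$ of $\lambda$ is neither 0 nor 1. Merging all other entries shows that $(\tau,1-\tau)$ is degenerate. Thus $v(0)$, $v(z)$ and $v(\tau z)$ are dependent for $z=e_1+e_3$. But evaluating $1$, $y_1-y_2$ and $(y_1-y_2)(y_3-y_4)$ at these three points gives the invertible Vandermonde matrix of $0,1,\tau$. So all entries are 0 or 1, and they sum to 1. □

For Theorem 3.2 we need the vector $u(y)=(\prod_{t\in S}y_t)_{S\subseteq\{1,\dots,T\}}$ of all multilinear monomials. The vectors $u(f(x))$ cease to span $\mathbb R^{2^T}$ when two regressor values coincide, so they cannot be used directly in (A.4). The next lemma gives coordinates that do not degenerate. The construction is related to the Weyl modules of Chari and Pressley (2001). The operators in its proof are those of the $\mathfrak{sl}_2$ proof of Sperner's theorem (Proctor, 1982).

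**Lemma B.3.** *There is a polynomial map $(x,f)\mapsto\Omega_x(f)$ from $\mathbb R^T\times\mathcal P$ to $\mathbb R^{2^T}$, symmetric in $x$ and of degree at most $T$ in $f$, with the following properties.*

*(i) If $x$ has distinct entries, then $\Omega_x(f)=L_xu(f(x))$ for an invertible matrix $L_x$.*

*(ii) For $\delta>0$, $\Omega_x(f(\delta\,\cdot))=J_\delta\Omega_{\delta x}(f)$ for an invertible matrix $J_\delta$.*

*(iii) For every $x$, there is a polynomial map $\phi_x:\mathcal P\to\mathbb R^D$ whose values span $\mathbb R^D$ and which has the following property. If $\phi_x(f_1),\dots,\phi_x(f_K)$ span $\mathbb R^D$, then the vectors $\Omega_x(f_k+a)$, for $k\le K$ and $a\in\{0,\dots,T\}$, span $\mathbb R^{2^T}$.*

**Proof of Lemma B.3.** For a polynomial $f$ of any degree, $[f]_x$ is its remainder modulo $\prod_t(w-x_t)$. Identify the exterior algebra of $\mathcal P$ with $\mathbb R^{2^T}$. Define $\Omega_x(f)=(\omega_0,\dots,\omega_T)$ by $\omega_0=1$ and
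$$\omega_j=[f]_x\wedge[wf]_x\wedge\dots\wedge[w^{j-1}f]_x\in\textstyle\bigwedge^j\mathcal P.$$
This is polynomial and symmetric in $x$, and it depends on $f$ only through $[f]_x$.

If $x$ has distinct entries, evaluation at $x$ is an isomorphism from $\mathcal P$ to $\mathbb R^T$. In the resulting coordinates, the entry of $\omega_j$ indexed by a set $S$ of size $j$ is
$$\det\big(x_t^lf(x_t)\big)_{t\in S,\;0\le l<j}=\prod_{s<t,\ s,t\in S}(x_t-x_s)\prod_{t\in S}f(x_t).$$
This gives (i). Part (ii) follows from $[f(\delta\,\cdot)]_x=[f]_{\delta x}(\delta\,\cdot)$. We prove (iii) in three steps.

*Step 1: the vectors $\Omega_x(f)$ span $\mathbb R^{2^T}$ for every $x$.* Identify $\bigwedge^j\mathbb R[w]$ with the antisymmetric polynomials in $w_1,\dots,w_j$. Then $f\wedge wf\wedge\dots\wedge w^{j-1}f$ is the Vandermonde determinant times $f(w_1)\cdots f(w_j)$.

By polarization, the products $f(w_1)\cdots f(w_j)$ span the symmetric polynomials. Every antisymmetric polynomial is the Vandermonde determinant times a symmetric one. So these wedge products span $\bigwedge^j\mathbb R[w]$, and their images $\omega_j$ span $\bigwedge^j\mathcal P$. Since $\omega_j$ is homogeneous of degree $j$ in $f$, the claim follows.

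*Step 2: the effect of a shift.* Define operators on $\mathbb R^{2^T}$ by
$$(Ez)_S=\sum_{t\in S}z_{S\setminus\{t\}},\qquad(Fz)_S=\sum_{t\notin S}z_{S\cup\{t\}},\qquad(Hz)_S=(2|S|-T)z_S.$$
They satisfy $E^{T+1}=0$, $u(y+a\mathbf 1)=e^{aE}u(y)$ and
$$EF-FE=H,\qquad HE-EH=2E,\qquad HF-FH=-2F. \tag{B.3}$$
For $x$ with distinct entries, put $E_x=L_xEL_x^{-1}$, and define $F_x$ and $H_x$ likewise. Then $H_x$ multiplies $\bigwedge^j\mathcal P$ by $2j-T$ and does not depend on $x$. A direct computation with (i) gives
$$E_x\Omega_x(f)=\frac{d}{da}\Omega_x(f+a)\Big|_{a=0},$$
$$F_x\Omega_x(f)=\Big(\sum_tf(x_t)\Big)\Omega_x(f)-\frac{d}{da}\Omega_x(f+af^2)\Big|_{a=0}.$$
The right-hand sides are polynomial in $x$. By Step 1, near any point there are $2^T$ fixed polynomials $f$ for which the $\Omega_x(f)$ form a basis. Hence $E_x$ and $F_x$ extend continuously to all $x$. By continuity, the relations (B.3), the identity $E_x^{T+1}=0$ and the identity $\Omega_x(f+a)=e^{aE_x}\Omega_x(f)$ hold everywhere.

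After complexification, the relations (B.3) define a representation of $\mathfrak{sl}_2$. Such a representation is a direct sum of irreducible ones. On each summand, $E_x$ has corank one, and $H_x$ has exactly one eigenvalue in $\{0,1\}$, which is simple (Humphreys, 1972, Sections 6.3 and 7.2). The corank of $E_x$ therefore equals $\dim\bigwedge^{\lceil T/2\rceil}\mathcal P=D$.

*Step 3: conclusion.* Write $U=\mathbb R^{2^T}$, and let $\phi_x(f)$ be the image of $\Omega_x(f)$ in $U/E_xU\cong\mathbb R^D$. Its values span this space by Step 1.

Let $N$ be the span of the vectors $\Omega_x(f_k+a)$ in (iii). It equals the span of the vectors $E_x^l\Omega_x(f_k)$, so $E_xN\subseteq N$. If the $\phi_x(f_k)$ span the quotient, then $U=N+E_xU$. Iterating gives $U=N+E_x^{T+1}U=N$. □

It remains to verify the statements made about (C3)–(C5) in Subsection 3.1.

**Lemma B.4.** *Condition (C3) holds on an open and dense subset of $\mathcal G$. Condition (C4) is generic in $\mathcal D$. For fixed $\gamma$ and fixed $p_k,a_k$ as in (C1), condition (C5) is generic in $\mathcal G$.*

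**Proof of Lemma B.4.** Let $N$ be the number of monomials of degree at most $3K$ in $K$ variables. Condition (C3) holds if and only if the matrix of these monomials evaluated at $g(w_1),\dots,g(w_N)$ is invertible for some distinct $w_l\in(0,1]$. Its determinant is a nonzero polynomial in the values $g_k(w_l)$, which can be perturbed freely. This gives openness and density.

For (C5), fix a rational $x'$ and distinct $w_1,\dots,w_K\in(0,1]$. The determinant of $(r_k(x',w_l))_{k,l}$ is a polynomial in the values $g_k(w_l)$, in which $\prod_kg_k(w_k)$ has a positive coefficient. It is therefore nonzero on an open dense subset of $\mathcal G$. Now intersect over $x'$.

Finally, suppose that (C4) fails. Then some $c_\ell$ has no zero on a smaller box with pairwise disjoint sides. Let $R$ bound the number of products in each $c_k$, and take $N>2KR$. In the box, choose a rational grid on which $x_1$ and $x_2$ take $N$ values each, the other coordinates being fixed.

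On this grid, each $c_k$ is a matrix of rank at most $R$, and $p_\ell=-\sum_{k\ne\ell}c_kp_k/c_\ell$. The $KN^2$ grid values of $p$ thus lie in the image of a fixed rational map of
$$(K-1)N^2+2KRN<KN^2$$
variables. This image is a countable union of compact null sets, which are nowhere dense.

The map from $\mathcal D$ to the grid values is continuous. It is also open, since each value can be changed by a bump function whose mass is offset away from the grid. The bumps can be symmetrized because no grid point is a permutation of another. Preimages of closed nowhere dense sets are therefore nowhere dense. There are only countably many choices of $\ell$, $R$ and the grid, which completes the proof. □

**Lemma B.5.** *Condition (C4) holds if $p_k(x)=\varphi_k(x_1,x_3,\dots,x_T)\,\psi_k(x_2,\dots,x_T)\,e^{\tau_kx_1x_2}$ with positive $\varphi_k,\psi_k$ and $\tau_1<\dots<\tau_K$.*

**Proof of Lemma B.5.** Otherwise, $\sum_kc_kp_k=0$ on a box on which some $c_\ell$ has no zero. Fix $x_3,\dots,x_T$ and write $(a,b)=(x_1,x_2)$. Then
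$$c_kp_k=e^{\tau_kab}\sum_{l\le R_k}\varphi_{kl}(a)\psi_{kl}(b).$$
Shrink the range of $a$ until, for each $k$, the dimension of the span of the $\varphi_{kl}$ cannot be lowered further. After rewriting the sums, we may assume that $\varphi_{k1},\dots,\varphi_{kR_k}$ are independent on every subinterval.

Choose increasing points $a_m$ in consecutive blocks of sizes $R_1,\dots,R_K$, such that $(\varphi_{kl}(a_m))_{l,m}$ is invertible on block $k$. The determinant of the square matrix with entries $\varphi_{kl}(a_m)e^{\tau_ka_mb}$ is a sum of exponentials in $b$. By the Laplace expansion and the rearrangement inequality, its largest exponent occurs only once. The corresponding coefficient is the product of the block determinants.

So the determinant has finitely many zeros. At all other $b$, every $\psi_{kl}(b)$ vanishes. This contradicts $c_\ell\ne0$. □
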